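# A Tight Tail–Backlog Tradeoff for Single-Hop Scheduling with Unknown Heavy-Tailed Session Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well a scheduler can protect light-tailed flows from heavy-tailed flows whose statistics it does not know. We consider single-hop networks with unit-rate links and i.i.d. channel states. The network starts empty, and performance is measured uniformly in time. The heavy traffic is regenerative with tail coefficient at least $C>1$, which allows both i.i.d. bursts and long sessions.

Suppose that priority for the light queues is not throughput optimal. Consider all causal policies whose mean backlog under Bernoulli traffic at distance $\epsilon$ from capacity is $O(\epsilon^{-p})$, where $p\ge1$. We show that the best light-queue tail coefficient such a policy can guarantee, in the worst case over admissible inputs, is exactly $(p+1)(C-1)$. A max-weight policy with one extra state variable attains it. For two queues with ON/OFF links, max-weight-$\alpha$ can guarantee at most $p(C-1)$. Guaranteeing exponential tails costs a backlog of $e^{\Theta(1/\epsilon)}$, and log-max-weight has backlog $e^{\Omega(1/\epsilon)}$ on some Bernoulli inputs. In the remaining networks, priority gives exponential tails with backlog $O(\epsilon^{-2})$.

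## I. Introduction

Max-weight scheduling [1] stabilizes a network without knowing the arrival rates. Under Bernoulli traffic at distance $\epsilon$ from the boundary of the capacity region, its mean backlog is $O(1/\epsilon)$. It does less well when some flows are heavy-tailed, because one very long queue can deny service to its competitors for a long time.

Jagannathan, Markakis, Modiano and Tsitsiklis [2] quantified this effect for a heavy queue and a light queue sharing a server. If the heavy input has tail coefficient $C$, max-weight leaves the light queue with tail coefficient $C-1$. The max-weight-$\alpha$ policy multiplies this by $\alpha_L/\alpha_H$ when that ratio exceeds one, and their log-max-weight (LMW) policy makes the tail exponential. They suggested that LMW is a "sweet spot", since it protects the light queue and, unlike priority, remains throughput optimal in other networks.

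The same authors treated ON/OFF links, where priority does lose throughput, in [3]. Markakis, Modiano and Tsitsiklis [4] bounded the moments of the queue lengths under max-weight-$\alpha$ in single-hop networks, including their dependence on the load. Response times were studied in [5], and robust delay stability of max-weight in [6]. These works analyze particular families of policies. They do not determine what protection must cost.

We determine this cost in terms of the backlog near capacity. In every network of our model in which priority is not throughput optimal, *a policy with backlog $O(\epsilon^{-p})$ can guarantee the light queues a tail coefficient of $(p+1)(C-1)$, and no more*. Thus the coefficient $C-1$ can be doubled without changing the order of the backlog, and each further $C-1$ costs one more power of $1/\epsilon$. Guaranteeing an exponential tail costs an exponential backlog. In particular, *LMW is exponentially expensive in every one of these networks*, which are the networks that motivate it.

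The reason is as follows. Near certain corners of the capacity region, a scheduler wastes too much service unless it lets the light queues reach order $1/\epsilon$. A policy with backlog $\epsilon^{-p}$ can postpone this for only about $\epsilon^{-(p+1)}$ slots. A heavy-tailed source of moderate average rate can imitate a nearly critical source for that long with polynomially small probability. Our policy achieves the longest possible postponement by limiting how fast the weights of the heavy queues can grow.

The lower bound allows arbitrary memory and randomization, but it is a worst-case statement. It places the light rates at a corner of the capacity region, and it uses heavy-tailed sessions, as in ON/OFF source models [7], rather than the i.i.d. bursts of [2]. For i.i.d. bursts we prove a stronger limit, $p(C-1)$, for a narrower class: the two-queue switching-curve policies, which include max-weight-$\alpha$ and LMW.

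Several ingredients have precedents. That efficient service needs long queues is the theme of Berry and Gallager [8]. Vineeth and Mukherji [9] obtained an inverse-linear law at corner points for monotone single-queue policies, and Proposition 1 is a finite-horizon network version of that phenomenon. Wierman and Zwart [10] proved an impossibility result for tail-optimal scheduling by letting one input imitate another. Our policy uses the gradient of a convex function as its weights, as in [11], together with a slowly growing parameter, as in Neely's variable-$V$ method [12]. The exponential drift estimates follow Hajek [13].

Sections II and III give the model and definitions. Section IV treats priority. Section V proves the lower bound, Section VI analyzes our policy, and Section VII combines the two. Section VIII returns to LMW and max-weight-$\alpha$, and Section IX concludes.

## II. System Model

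There are $n$ queues, divided into nonempty sets $L$ (light) and $H$ (heavy). For a vector $x$, we write $x_L,x_H$ for its two parts, $|x|$ for its $\ell_1$ norm, and $\|x\|$ for its Euclidean norm.

In slot $t$, the feasible schedules form a set $S(t)\subseteq\{0,1\}^n$. These sets are i.i.d. Each contains $0$ and is closed under changing ones to zeros, and every queue can be served with positive probability. The scheduler chooses $\sigma(t)\in S(t)$ with $\sigma(t)\le q(t)$, after which the packets $A(t)$ arrive:
$$q(t+1)=q(t)+\Delta(t),\qquad \Delta(t)=A(t)-\sigma(t),\qquad q(0)=0.$$

A *policy* is any rule, possibly randomized, that chooses $\sigma(t)$ from $S(t)$ and the history of the earlier slots. It may depend on the network and on the sets $L,H$, but the same policy is used for every input. We write $\mathbb E_t$ for expectation given the history before slot $t$.

The capacity region $\Lambda$ is the set of means of random schedules $\sigma\in S(0)$. It is a polytope with nonempty interior, and is downward closed in $\mathbb R_+^n$. With $m(\nu,S)=\max_{\sigma\in S}\nu\cdot\sigma$, we have
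$$\mathbb E\,m(\nu,S(t))=\max_{\mu\in\Lambda}\nu\cdot\mu.\tag{1}$$
A rate vector $\lambda\ge0$ has *gap* $\epsilon$ if $\lambda+\epsilon\mathbf 1\in\Lambda$. In that case $\epsilon\le1$, and
$$\mathbb E\,m(w,S(t))\ge w\cdot\lambda+\epsilon|w|\qquad\text{for all }w\ge0.\tag{2}$$

The letters $K$ and $\kappa$ denote positive constants that may change from line to line.

## III. Definitions and Mathematical Preliminaries

### A. Assumptions on the arrival processes

The processes $A_L$, $A_H$ and $S$ are always independent. In a *Bernoulli input*, all the $A_i(t)$ are independent Bernoulli variables with means $\lambda_i$.

**Definition 1.** Let $C>1$. An *input of index $C$* satisfies the following conditions.

1. The vectors $A_L(t)$ are i.i.d., and $\mathbb E e^{\theta|A_L(t)|}<\infty$ for some $\theta>0$.
2. The process $A_H$ is a concatenation of independent *cycles*, numbered $0,1,2,\dots$. Each is a nonempty finite sequence of arrival vectors, and cycles $1,2,\dots$ are identically distributed.
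3. Let the *size* $X_k$ of cycle $k$ be its number of slots plus its number of packets. Then $\mathbb EX_1^{\rho}<\infty$ and $\mathbb EX_0^{\rho-1}<\infty$ for all $1<\rho<C$.
4. The mean rate $\lambda$ has a positive gap. Here $\lambda_H$ is the mean total arrival vector of cycle 1 divided by its mean length.

Cycles of one slot give the i.i.d. bursts of [2], and longer cycles give ON/OFF sources. The weaker condition on cycle 0 allows the input to be stationary.

### B. Performance measures

**Definition 2.** The *backlog* of a policy is
$$B(\epsilon)=\sup\ \sup_{T\ge1}\ \frac1T\sum_{t<T}\mathbb E|q(t)|,$$
where the first supremum is over Bernoulli inputs with gap $\epsilon$. We call the policy *throughput optimal* if $B(\epsilon)<\infty$ for all $\epsilon>0$.

The function $B$ is nonincreasing.

**Definition 3.** The *tail coefficient* of a nonnegative process $Z$ is
$$\liminf_{b\to\infty}\frac{-\log\sup_t\mathbb P\{Z(t)>b\}}{\log b}.$$
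The process is *light-tailed* if $\sup_t\mathbb P\{Z(t)>b\}\le Ke^{-\kappa b}$. The *guaranteed tail coefficient* $\gamma(C)$ of a policy is the infimum of the tail coefficient of $|q_L|$ over all inputs of index $C$.

### C. Flat and kinked networks

Let $\Lambda_L$ be the projection of $\Lambda$ on the light coordinates. For $y\in\mathbb R_+^H$ and $x\in\Lambda_L$, define
$$f_y(x)=\max\{y\cdot h:(x,h)\in\Lambda\}.$$
This function of $x$ is concave, piecewise linear and nonincreasing.

**Definition 4.** The network is *flat* if every $f_y$ is affine on $\Lambda_L$. Otherwise it is *kinked*.

The always-connected server of [2] is flat. Now connect its two queues through independent links that are ON with probabilities $\pi_L,\pi_H\in(0,1)$. This is the *ON/OFF system* of [3]. It is kinked, since
$$f_1(x)=\min\{\pi_H,\ \pi_H+x^*-x\},\qquad x^*=\pi_L(1-\pi_H).\tag{3}$$
Kinks also occur without fading. If one heavy queue conflicts with two mutually compatible light queues, then $f_1(x)=1-\max(x_1,x_2)$.

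### D. A drift bound for the light queues

We use the following standard estimate. Suppose that $\mathbb E_t\chi\le-\delta<0$ and $|\chi|\le|A_L(t)|+K$. Since $e^x\le1+x+x^2e^{|x|}$, there is $\theta_0>0$, depending only on $\delta$, $K$ and the law of $A_L(t)$, such that
$$\mathbb E_te^{\theta\chi}\le1-\theta\delta/2,\qquad 0\le\theta\le\theta_0.\tag{4}$$

**Lemma 1.** Let $(\lambda_L,0)$ have gap $\delta>0$. Suppose that
$$q_L(t)\cdot\sigma_L(t)\ge\max_{\sigma\in S(t)}q_L(t)\cdot\sigma_L-z(t),$$
where $z(t)\ge1$ is determined by the history before slot $t$.

(i) For a Bernoulli input, $\delta\sum_{t<T}\mathbb E|q_L(t)|\le\sum_{t<T}(n+\mathbb Ez(t))$.

(ii) For $\bar z\ge1$, let $\mathcal E$ be the event that some $u\le t$ has $\|q_L(u)\|\le\bar z$ and $z(v)\le\bar z$ for all $v\in[u,t]$. For an input of index $C$, there are $K,\theta>0$, independent of $t$, $\bar z$ and $b\ge0$, such that
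$$\mathbb P\{\mathcal E,\ \|q_L(t)\|>K\bar z+b\}\le Ke^{-\theta b}.$$

*Proof:* By (2), $\mathbb E_t[q_L\cdot\Delta_L]\le-\delta|q_L|+z$. Summing the drift of $\|q_L\|^2/2$ gives (i).

For (ii), note that for $q_L\ne0$,
$$\|q_L+\Delta_L\|-\|q_L\|\le\frac{q_L\cdot\Delta_L+\|\Delta_L\|^2/2}{\|q_L\|}.$$
Hence there is $K'\ge1$ such that $\|q_L\|$ has drift at most $-\delta/2$ whenever $\|q_L\|\ge K'z$. Its increments are bounded by $|A_L|+n$, so (4) applies in such slots.

Suppose that $\mathcal E$ holds and $\|q_L(t)\|>K'\bar z+b$. Let $v<t$ be the last slot with $\|q_L(v)\|\le K'\bar z$. The drift condition holds in slots $v+1,\dots,t-1$, and the norm increases by more than $b$ between $v$ and $t$. For fixed $v$ and small $\theta$, Markov's inequality bounds the probability of this by $K(1-\theta\delta/4)^{t-v-1}e^{-\theta b}$. Sum over $v$. $\square$

## IV. The Priority Policy

The *priority policy* first chooses $\sigma_L$ to maximize $q_L\cdot\sigma_L$. It then maximizes $q_H\cdot\sigma_H$ among schedules with that light part. In a flat network, this combines exponential tails with polynomial backlog.

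**Theorem 1.** Under the priority policy, $|q_L|$ is light-tailed for every input of index $C>1$. If the network is flat, then $B(\epsilon)=O(\epsilon^{-2})$.

*Proof:* The first claim is Lemma 1(ii) with $z=\bar z=1$ and $u=0$.

For the second, write $f_y(x)=f_y(0)-c(y)\cdot x$, where $c(y)\ge0$, and put $\nu(y)=(c(y),y)$. For a light schedule $x$ that is feasible in $S$, let $F_S(y,x)=\max\{y\cdot h:(x,h)\in S\}$. We claim that, for every $S$ of positive probability,
$$c(y)\cdot x+F_S(y,x)=m(\nu(y),S).\tag{5}$$

The left side is clearly at most the right side. Fix such a set $S_0$ and a light schedule $x_0$ feasible in it. Choose $u\in\mathbb R^L$ with distinct subset sums, positive on the support of $x_0$ and negative elsewhere. Each $S$ has a unique light schedule $x_S$ maximizing $u\cdot x$, and $x_{S_0}=x_0$.

Put $\bar x=\mathbb Ex_S$. A random schedule whose light part has mean $\bar x$ must have light part $x_S$ almost surely. Thus $f_y(\bar x)=\mathbb EF_S(y,x_S)$. By flatness and (1),
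$$\mathbb E[c(y)\cdot x_S+F_S(y,x_S)]=f_y(0)=\mathbb E\,m(\nu(y),S).$$
Equality therefore holds almost surely, which proves (5).

It follows that $c_i(y)=F_S(y,0)-F_S(y,e_i)$ for any such $S$ in which queue $i$ can be served. Hence $c$ is Lipschitz. Define $\Phi(q)=\|q_H\|^2/2+c(q_H)\cdot q_L\ge0$. Under a Bernoulli input with gap $\epsilon$,
$$\Phi(q+\Delta)-\Phi(q)\le\nu(q_H)\cdot\Delta+K(1+|q_L|).$$
By (5), the priority schedule maximizes $\nu(q_H)\cdot\sigma$. So by (2), the first term on the right has conditional mean at most $-\epsilon|q_H|$. Lemma 1(i) bounds the time average of $\mathbb E|q_L|$ by $(n+1)/\epsilon$. Summing the drift of $\Phi$ then bounds that of $\mathbb E|q_H|$ by $K/\epsilon^2$. $\square$

## V. A Lower Bound for Arbitrary Policies

Throughout this section the network is kinked.

### A. Bernoulli traffic near a kink

Choose $y$ such that $f_y$ is not affine. Then $f_y$ has two distinct supergradients $-c,-c'$ at some interior point $x^*$ of $\Lambda_L$. Let $h^*$ attain $f_y(x^*)$, and put
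$$\lambda^*=(x^*,h^*),\qquad\nu=(c,y),\qquad\nu'=(c',y).$$
Both $\nu\cdot\mu$ and $\nu'\cdot\mu$ are maximized over $\mu\in\Lambda$ at $\lambda^*$.

Since $x^*$ is interior, its coordinates lie in $(0,1)$. Moreover, $\Lambda$ contains both $((1+\kappa)x^*,0)$ and $\kappa\mathbf 1$ for small $\kappa$. By convexity, $(x^*,0)$ has some gap $\delta>0$.

For $0<r\le1$, let $\mathbb P_r$ refer to the Bernoulli input with rate
$$(x^*,(1-r)h^*)=(1-r)\lambda^*+r(x^*,0).$$
This rate has gap $\delta r$. Therefore
$$B_r:=\sup_T\frac1T\sum_{t<T}\mathbb E_r|q(t)|\le B(\delta r).$$

**Proposition 1.** There are constants $\eta\in(0,1)$ and $b_0$, independent of the policy, with the following property. If $b\ge b_0$ is an integer, $r\le\eta/b$ and $B_r<\infty$, then
$$\frac1T\sum_{t<T}\mathbb P_r\{|q_L(t)|>b\}\ge\frac18\qquad\text{for all }T\ge\frac{b(b+B_r)}\eta.\tag{6}$$
In particular, $B_r\ge b/8$.

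*Proof:* Define the wasted service $I(t)=m(\nu,S(t))-\nu\cdot\sigma(t)\ge0$, and define $I'(t)$ in the same way from $\nu'$. Then
$$\nu\cdot\Delta(t)=\nu\cdot A(t)-m(\nu,S(t))+I(t).\tag{7}$$
By (1), the first two terms on the right have total mean $-r\,y\cdot h^*$. The same holds for $\nu'$. So the expected total waste before any time $T'$ is at most $K(\mathbb E_r|q(T')|+rT')$. Some $T'\in[T,2T)$ has $\mathbb E_r|q(T')|\le2B_r$. Since waste is nonnegative,
$$\sum_{t<T}\mathbb E_r[I(t)+I'(t)]\le K_1(B_r+rT).\tag{8}$$

Now subtract from (7) its counterpart for $\nu'$. The heavy coordinates cancel. With $d=c-c'\ne0$, we obtain
$$d\cdot\Delta_L(t)=\xi(t)+I(t)-I'(t),$$
where $\xi(t)=d\cdot A_L(t)-m(\nu,S(t))+m(\nu',S(t))$.

The $\xi(t)$ are bounded and i.i.d. with mean zero, and their law depends on neither $r$ nor the policy. Their variance is positive, because $d\cdot A_L(t)$ is nondegenerate and independent of $S(t)$. By the central limit theorem, there are integers $k_0,b_0$ such that, for $b\ge b_0$ and $\ell=k_0b^2$,
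$$\mathbb P\Big\{\Big|\sum_{v=t}^{t+\ell-1}\xi(v)\Big|>(2|d|+1)b\Big\}\ge\frac12.$$
On this event, either $|q_L(t)|>b$, or $|q_L(t+\ell)|>b$, or the waste in these $\ell$ slots exceeds $b$. Apply Markov's inequality to the third possibility, sum over $0\le t<T-\ell$, and use (8). This gives
$$2\sum_{t<T}\mathbb P_r\{|q_L(t)|>b\}\ge\frac{T-\ell}2-k_0bK_1(B_r+rT)\ge T\Big(\frac12-\frac{k_0\eta}2-2k_0K_1\eta\Big).$$
For small $\eta$ the right side is at least $T/4$. $\square$

**Corollary 1.** In a kinked network, every policy has $B(\epsilon)=\Omega(1/\epsilon)$, and the priority policy has $B(\epsilon)=\infty$ for all small $\epsilon$. Hence a network is kinked if and only if priority is not throughput optimal.

*Proof:* Taking $b=\lfloor\eta/r\rfloor$ gives the first claim. Under priority, Lemma 1(i) bounds the time average of $\mathbb E_r|q_L|$ by $(n+1)/\delta$, for every $r$. For small $r$ this contradicts (6), unless $B_r=\infty$. The converse is Theorem 1. $\square$

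### B. The session input

For each $C>1$ we define one input, which will serve against all policies. Its light arrivals are Bernoulli with rate $x^*$. Its heavy cycles are *sessions*. A session has a length $D$ and an independent type, with
$$\mathbb P\{D\ge j\}=j^{-C}\quad(j\ge1),\qquad\mathbb P\{\text{type}=k\}=\frac1{(k+1)(k+2)}\quad(k\ge0).$$
During a session of type $k$, the heavy arrivals are independent Bernoulli variables with mean vector $(1-2^{-k})h^*$. Session 0 instead has the residual length distribution $\mathbb P\{D_0=j\}=j^{-C}/\mathbb ED$, which makes the input stationary.

A session's size is at most $n+1$ times its length. Sessions of type 0 are silent, so the mean heavy rate is at most $h^*/2$. This is therefore an input of index $C$, with gap $\delta/2$.

**Theorem 2.** Fix a kinked network and $C>1$. There is $\kappa>0$ such that, under the session input, every policy satisfies
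$$\sup_t\mathbb P\{|q_L(t)|>b\}\ge\frac{\kappa}{(\log b)^2}\,\big[\,b\,B(\kappa/b)\,\big]^{-(C-1)}\tag{9}$$
for all large integers $b$.

*Proof:* Choose $k$ so that $r=2^{-k}$ lies in $(\eta/(2b),\eta/b]$. For $\kappa\le\delta\eta/2$ we have $B_r\le B(\kappa/b)$, and we may assume that the latter is finite. Put $T=\lceil b(b+B_r)/\eta\rceil$. Since $B_r\ge b/8$, we have $T\le KbB_r$.

Session 0 has type $k$ and lasts at least $T$ slots with probability at least $K^{-1}(\log b)^{-2}T^{-(C-1)}$. Given this event, everything the scheduler observes in the first $T$ slots has law $\mathbb P_r$. By (6), some $t<T$ has $\mathbb P_r\{|q_L(t)|>b\}\ge1/8$. Multiplying the two probabilities gives (9). $\square$

**Remark 1.** There is a long-run version of this bound. Suppose that the policy starts afresh whenever the network is empty. Suppose also that the slots in which the network is empty and a session begins have a positive long-run expected frequency. Each such slot starts a session of type $k$ and length at least $T$ with probability at least $K^{-1}(\log b)^{-2}T^{-C}$. By (6), that session contains on average at least $T/8$ slots with $|q_L|>b$. Since sessions are disjoint, (9) also holds for the long-run average of $\mathbb P\{|q_L(t)|>b\}$, with a constant that depends on the policy.

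## VI. Capped Max-Weight Scheduling

The results of this section hold in every network of Section II.

Let $g:[1,\infty)\to[1,\infty)$ be an increasing bijection such that $g^2$ is 1-Lipschitz. Then $g(a)^2\le a$ and $g(a+1)\le g(a)+1/2$. We use two choices:
$$g_p(a)=a^{1/(p+1)}\quad(p\ge1),\qquad g_{\log}(a)=1+\tfrac12\log a.$$

The policy maintains a clock $a(t)$ and a cap $s(t)=g(a(t))$, where
$$a(0)=1,\qquad a(t+1)=\min\Big\{a(t)+1,\ g^{-1}\big(\max(1,\|q(t+1)\|)\big)\Big\}.$$
In each slot it maximizes $w\cdot\sigma$, with a fixed rule for ties, using the weights
$$w_L=q_L,\qquad w_H=\frac{s\,q_H}{\max(s,\|q_H\|)}.$$

In words, the heavy weight vector is cut down to length at most $s$. The cap follows $\|q\|$, but under $g_p$ it needs about $b^{p+1}$ slots to climb to level $b$. The policy uses neither the arrival rates nor $C$.

We always have $1\le s\le\max(1,\|q\|)$. Also $|s(t+1)-s(t)|\le n$, since $\|q\|$ falls by at most $\sqrt n$ in a slot.

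### A. A Lyapunov function

Define
$$V(q,s)=\psi_s(\|q_H\|)+\frac{\|q_L\|^2}{2s},\qquad\psi_s(x)=\begin{cases}(x^2+s^2)/(2s),&x\le s,\\ x,&x\ge s.\end{cases}$$
The function $\psi_s$ is a shifted and scaled Huber function. Write $V(t)=V(q(t),s(t))$.

**Lemma 2.** In every slot, $V\ge\max(\|q\|,s/2)$ and $\|w\|^2\le2sV$. If $q\ne0$, then $\|w\|\ge s$. Moreover, $V(t+1)\le V(t)+\Gamma(t)$, where
$$\Gamma=\frac{w\cdot\Delta}s+\frac{\|\Delta_L\|^2}{2s}+\min\Big\{\frac{\|\Delta_H\|^2}{2s},\ 2\|\Delta_H\|\Big\}.\tag{10}$$

*Proof:* If $s\le\|q_H\|$, then $V=\|q_H\|+\|q_L\|^2/(2s)$ and $\|w\|^2=s^2+\|q_L\|^2$. Otherwise, $V=(\|q\|^2+s^2)/(2s)$ and $w=q$. Thus $V(q,\cdot)$ is nonincreasing up to $s=\|q\|$, where it equals $\|q\|$, and increasing afterwards. The claims about a single slot follow from these formulas and $s\le\max(1,\|q\|)$.

The new cap either equals $\max(1,\|q(t+1)\|)$, which minimizes $V(q(t+1),\cdot)$ over $[1,\infty)$, or lies between $s(t)$ and $\|q(t+1)\|$. In both cases $V(t+1)\le V(q(t+1),s(t))$.

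Finally, the gradient of $q_H\mapsto\psi_s(\|q_H\|)$ is $w_H/s$. It has norm at most one. It is $(1/s)$-Lipschitz, because $w_H$ is the projection of $q_H$ on the ball of radius $s$. These two facts give the two terms in the minimum in (10). The light part is an exact expansion. $\square$

### B. Backlog

**Theorem 3.** Capped max-weight has $B(\epsilon)=O(\epsilon^{-p})$ when $g=g_p$, and $B(\epsilon)\le e^{O(1/\epsilon)}$ when $g=g_{\log}$.

*Proof:* Take a Bernoulli input with gap $\epsilon$. By (2) and Lemma 2, there is $K_0\ge1$, depending only on $n$, such that
$$\mathbb E_t\Gamma\le-\epsilon+\frac{K_0}{4s}\quad\text{if }q\ne0,\qquad\mathbb E_t\Gamma^2\le K\Big(1+\frac{\|w\|^2}{s^2}\Big)\le\frac{K_0V}{4s}.\tag{11}$$

We subtract from $V$ an allowance for the service lost while the cap is small. Set $g=1$ on $[0,1]$, and define
$$N=g^{-1}(2K_0/\epsilon),\qquad G(a)=K_0\int_0^{\min(a,N)}\frac{du}{g(u)},\qquad Y(t)=\big(V(t)-G(a(t))\big)^+.$$
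Note that $Y=0$ when $q=0$. With $\Delta_G=G(a(t)+1)-G(a(t))\in[0,K_0]$, we claim that
$$Y(t+1)\le\big(Y(t)+\Gamma(t)-\Delta_G\big)^+.\tag{12}$$
This follows from Lemma 2 if $a(t+1)=a(t)+1$ or $a(t+1)\ge N$. In the remaining case, $s(t+1)=\max(1,\|q(t+1)\|)$. Writing $a'=a(t+1)$, we then have
$$V(t+1)\le g(a')\le a'/g(a')\le G(a'),$$
so $Y(t+1)=0$.

Square (12), and use (11) together with $V\le Y+G(a)$:
$$\mathbb E_tY(t+1)^2-Y(t)^2\le\Big(\frac{K_0}s-2\Delta_G-2\epsilon\Big)Y(t)+\frac{K_0G(a)}{2s}+2K_0^2.$$
If $a+1\le N$, then $2\Delta_G\ge2K_0/g(a+1)\ge K_0/s$. Otherwise $2s\ge g(a+1)>2K_0/\epsilon$, so $K_0/s<\epsilon$. In both cases the coefficient of $Y(t)$ is at most $-\epsilon$.

Let $\Xi=\sup_{a\ge1}G(a)/g(a)$. This supremum is at least $K_0$ and is attained in $[1,N]$. Summing the last display gives $T^{-1}\sum_{t<T}\mathbb EY(t)\le3K_0\Xi/\epsilon$. Also,
$$\|q\|\le Y+G(N)\le Y+2K_0\Xi/\epsilon.$$
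Hence $B(\epsilon)\le5\sqrt n\,K_0\Xi/\epsilon$.

For $g_p$ we have $G(a)\le2K_0a^{p/(p+1)}$, so $\Xi\le2K_0(2K_0/\epsilon)^{p-1}$. For $g_{\log}$ we have $\Xi\le K_0N\le K_0e^{4K_0/\epsilon}$. $\square$

### C. Queue length tails

The cap can be large only if the network has been congested for a long time. The next lemma, proved in the Appendix, bounds that time.

**Lemma 3.** Under capped max-weight and an input of index $C$, there is $M\ge1$ such that
$$\tau(t)=t-\max\{u\le t:\|q(u)\|\le M\}$$
has tail coefficient at least $C-1$. So does $|q_H|$.

**Theorem 4.** Consider any input of index $C>1$. Under capped max-weight with $g_p$, the tail coefficient of $|q_L|$ is at least $(p+1)(C-1)$. With $g_{\log}$, $|q_L|$ is light-tailed. In both cases the tail coefficient of $|q_H|$ is at least $C-1$.

*Proof:* The last claim is part of Lemma 3. For the others, note that $|w_H|\le ns$, so Lemma 1 applies with $z=ns$.

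Suppose that $\tau(t)\le T$, and let $u=t-\tau(t)$. Then $a(u)\le g^{-1}(M)$. Hence the cap is at most $\bar s=g(g^{-1}(M)+T)$ throughout $[u,t]$, and $\|q_L(u)\|\le M\le\bar s$. By Lemma 1(ii) and Lemma 3, for every $0<\beta<C-1$,
$$\sup_t\mathbb P\{\|q_L(t)\|>K\bar s+b/2\}\le O(T^{-\beta})+Ke^{-\theta b/2}.$$
Take the largest integer $T$ for which $K\bar s\le b/2$. It is of order $b^{p+1}$ for $g_p$, and exponential in $b$ for $g_{\log}$. $\square$

For i.i.d. bursts in the class studied in [2], no policy gives a heavy queue a tail coefficient above $C-1$. The cap therefore costs the heavy traffic nothing in this respect.

## VII. The Optimal Tail Coefficient

We can now state the tradeoff exactly.

**Theorem 5.** Consider a network of Section II in which priority is not throughput optimal, and let $C>1$.

(i) For every $p\ge1$,
$$\max\{\gamma(C):\text{ policies with }B(\epsilon)=O(\epsilon^{-p})\}=(p+1)(C-1).$$
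Capped max-weight with $g_p$ attains the maximum for all $C$ simultaneously.

(ii) If a policy makes $|q_L|$ light-tailed for every input of index $C$, or just for the session input, then $B(\epsilon)\ge e^{\Omega(1/\epsilon)}$. Capped max-weight with $g_{\log}$ makes $|q_L|$ light-tailed for all these inputs, and has $B(\epsilon)=e^{\Theta(1/\epsilon)}$.

*Proof:* The network is kinked by Corollary 1. If $B(\epsilon)=O(\epsilon^{-p})$, then the right side of (9) is at least a constant times $(\log b)^{-2}b^{-(p+1)(C-1)}$. Hence $\gamma(C)\le(p+1)(C-1)$.

If the left side of (9) is at most $Ke^{-\theta b}$, then $B(\kappa/b)\ge e^{\theta b/(2(C-1))}$ for large $b$. Take $b=\lfloor\kappa/\epsilon\rfloor$ and use the monotonicity of $B$.

Theorems 3 and 4 give the matching guarantees. $\square$

**Remark 2.** Take $p=1$, the smallest value allowed by Corollary 1. A policy with backlog of this order can keep $\sup_t\mathbb E|q_L(t)|$ finite for all inputs of index $C$ if $C>3/2$, and cannot if $C<3/2$. For comparison, max-weight in the system of [2] already fails for every $C<2$.

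## VIII. Log-Max-Weight and Max-Weight-$\alpha$ Scheduling

The results of this section use only i.i.d. arrivals. In a general network, LMW gives weight $q_i$ to a light queue and weight $\log(1+q_j)$ to a heavy queue. Its exponential cost appears even in the long-run average.

**Theorem 6.** In a kinked network, LMW satisfies
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E_r|q(t)|\ge e^{\kappa/r}$$
for all small $r$, under the Bernoulli inputs of Section V-A.

*Proof:* If $B_r=\infty$, the left side is infinite. Otherwise apply Lemma 1(i) with $z=1+n\log(1+|q_H|)$. Together with (6) and Jensen's inequality, it gives, for all large $T$,
$$\frac\delta8\Big\lfloor\frac\eta r\Big\rfloor\le n+1+n\log\Big(1+\frac1T\sum_{t<T}\mathbb E_r|q_H(t)|\Big).\qquad\square$$

Now consider the two-queue ON/OFF system. A *switching-curve policy* never idles when a connected queue is nonempty. When both queues are connected and nonempty, it serves $L$ if and only if $q_L\ge\varphi(q_H)$, where $\varphi$ is nondecreasing. Max-weight-$\alpha$ has $\varphi(x)=x^{\alpha_H/\alpha_L}$, and LMW has $\varphi(x)=\log(1+x)$.

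**Theorem 7.** In the ON/OFF system, let a switching-curve policy have $B(\epsilon)=O(\epsilon^{-p})$. Suppose that the light arrivals are Bernoulli with $\lambda_L>\pi_L(1-\pi_H)$, and the heavy arrivals are i.i.d. with $\mathbb P\{A_H>x\}=\Theta(x^{-C})$, where $C>1$. Then $q_L$ has tail coefficient at most $p(C-1)$. In particular, $\gamma(C)\le p(C-1)$.

*Proof:* Use the kink in (3), with $\nu=(0,1)$. Then $I(t)=1$ whenever $H$ is connected but not served. Let $b$ be large, put $r=\eta/b$, and put $U=\lceil16B_r\rceil$. Then $2b\le U=O(b^p)$.

We first show that $\varphi(U)>b$. By (6) and Markov's inequality, the event $\{q_L>b,\ q_H\le U\}$ has time-average probability at least $1/16$ under $\mathbb P_r$, over all long horizons. If $\varphi(U)\le b$, then in these states $L$ is served whenever both links are ON. The average waste is then at least $\pi_L\pi_H/16$. For large $b$ this contradicts (8).

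Now take the input in the statement. With probability at least $\kappa U^{1-C}$, a burst larger than $3U$ arrives in the first $U$ slots. In that case $q_H\ge U$ during the next $\lfloor b/2\rfloor$ slots.

If $q_L$ exceeds $b$ in one of these slots, then it exceeds $b/2$ at their end. Otherwise, $L$ is served in these slots only when it alone is connected. Its final length is then at least a sum of $\lfloor b/2\rfloor$ i.i.d. variables that have mean $\lambda_L-x^*>0$ and are independent of the heavy arrivals. By the law of large numbers,
$$\mathbb P\{q_L(U+\lfloor b/2\rfloor)>\kappa b\}\ge\kappa\,b^{-p(C-1)}.$$
Choosing $\lambda_L<\pi_L$ and a small heavy rate gives an input of index $C$, which proves the last claim. $\square$

Thus, under the same backlog constraint, capped max-weight improves the tail coefficient of every switching curve by at least $C-1$ on these inputs, whenever they have a positive gap.

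## IX. Concluding Remarks

The networks of our model fall into two classes. Where priority is throughput optimal, it protects the light queues with polynomial backlog. In all other networks, a backlog of order $\epsilon^{-p}$ permits a guaranteed tail coefficient of exactly $(p+1)(C-1)$ against regenerative heavy traffic, and guaranteed exponential tails require exponential backlog.

Our lower bounds concern a single policy that must perform well from an empty start on every admissible input. They do not apply to a scheduler that is told the heavy arrival rates. They also leave open the best tradeoff at a fixed light rate away from the kinks. Two further questions are the exponents for continuously distributed fading, where the capacity region is curved, and the extension to multi-hop networks.

## Appendix: Technical Lemmas

Fix an input of index $C$ with gap $\epsilon$, and fix $0<\beta<C-1$. Choose $\rho\in(\beta+1,C)$. For an integer $T$, put $\Theta=T^{(\beta+1)/\rho}$, so that $\Theta=o(T)$ and $T\Theta^{-\rho}=T^{-\beta}$. Let $W$ be the set of nonnegative slots in $[t-2T,t)$. Call an event *likely* if its complement has probability $O(T^{-\beta})$, uniformly in $t$.

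**Lemma 4.**

(i) It is likely that every cycle meeting $W$ has size at most $\Theta$.

(ii) Let $\xi(v)$ be martingale differences whose conditional absolute moments of order $\rho$ are bounded by a constant. For each fixed $\iota>0$, it is likely that their sum over every subinterval of $W$ is at most $\iota T$.

*Proof:* For (i), we have $\mathbb P\{X_0>\Theta\}=O(\Theta^{1-\rho})$. Each later cycle is independent of its starting time, and a cycle of size $X$ can meet $W$ from at most $X+2T$ starting times. The expected number of later cycles that meet $W$ and have size above $\Theta$ is therefore at most
$$\mathbb E[(X_1+2T)\mathbf 1\{X_1>\Theta\}]=O(T\Theta^{-\rho}).$$

For (ii), it is likely that $\xi(v)\le\Theta$ throughout $W$. Put $\rho'=\min(\rho,2)$. Since $e^x\le1+x+|x|^{\rho'}$ for $x\le1$, the conditional mean of $\exp(\min(\xi(v),\Theta)/\Theta)$ is at most $\exp(K\Theta^{-\rho'})$. So the truncated sum over a given subinterval exceeds $\iota T$ with probability at most
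$$\exp\big(-\iota T/\Theta+2KT\Theta^{-\rho'}\big).$$
This decays faster than any power of $T$, and there are $O(T^2)$ subintervals. $\square$

*Proof of Lemma 3:* Put $\omega=w_H/s=q_H/\max(s,\|q_H\|)$. In a slot with $s\ge M$, (10) gives $\Gamma\le\Gamma_1+\Gamma_2+\Gamma_3$, where
$$\Gamma_1=\frac{w\cdot((A_L,\lambda_H)-\sigma)}s,\qquad\Gamma_2=\frac{|A_L|^2+n}M,$$
$$\Gamma_3=\omega\cdot(A_H-\lambda_H)+\min\Big\{\frac{\|\Delta_H\|^2}{2M},\ 2\|\Delta_H\|\Big\}.$$

*Step 1: the terms $\Gamma_2$ and $\Gamma_3$.* Consider a cycle of size $X$ that starts at $v_0$. Within it, $q_H$ and $s$ change by at most $nX$. At any of its slots $v$ with $s(v)\ge M$, it follows that
$$\|\omega(v)-\omega(v_0)\|\le\min(2,\ 2nX/M).$$
Also $\|\Delta_H(v)\|\le|A_H(v)|+n\le nX$. Hence, if $s\ge M$ throughout the cycle, the sum of $\Gamma_3$ over it is at most
$$\omega(v_0)\cdot\sum_{v\text{ in the cycle}}(A_H(v)-\lambda_H)+K_2X\min(1,X/M),\tag{13}$$
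where $K_2$ depends only on $n$. The sum of $\Gamma_3$ over any part of a cycle is at most $KX$.

By dominated convergence, we can fix $M\ge1$, independently of $\beta$, so that
$$\mu_M:=K_2\,\mathbb E[X_1\min(1,X_1/M)]\le\epsilon/8,\qquad\mathbb E\Gamma_2\le\epsilon/8.$$

If a cycle other than cycle 0 starts at $v_0$, let $\xi(v_0)$ be the expression (13) minus $\mu_M$. Otherwise let $\xi(v_0)=0$. Use the filtration that, at time $v_0$, contains all light arrivals, all channel states, cycle 0, and the cycles that start by $v_0$. Both $\omega(v_0)$ and the event that a cycle starts at $v_0$ are predictable. Thus the $\xi(v_0)$ satisfy the hypotheses of Lemma 4(ii). So do the i.i.d. variables $\Gamma_2-\mathbb E\Gamma_2$.

Apply Lemma 4 with $\iota=\epsilon/16$. An interval contains at most two incomplete cycles. It is therefore likely that, for every interval $J\subseteq W\setminus\{0\}$ on which $s\ge M$,
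$$\sum_{v\in J}(\Gamma_2(v)+\Gamma_3(v))\le\frac{\epsilon|J|}4+\frac{\epsilon T}8+K\Theta.\tag{14}$$

*Step 2: the term $\Gamma_1$.* Call a slot *active* if $q\ne0$ and $V\le T$. In an active slot, Lemma 2 shows that $R=\|w\|/s$ lies in $[1,\sqrt{2T}]$. Write $\Gamma_1+\epsilon R/2=R\chi$. By (2), $\chi$ has conditional mean at most $-\epsilon/2$, and $|\chi|\le|A_L|+K$.

Put $\xi'(v)=R\chi$ in active slots and $\xi'(v)=0$ otherwise. By (4),
$$\mathbb E_v\exp\big(\theta_0\xi'(v)/\sqrt{2T}\big)\le1.$$
So the sum of $\xi'$ over a given interval exceeds $\epsilon T/16$ with probability at most $e^{-\kappa\sqrt T}$. Since $R\ge1$, it is likely that, for every interval $J\subseteq W$ of active slots,
$$\sum_{v\in J}\Gamma_1(v)\le-\frac{\epsilon|J|}2+\frac{\epsilon T}{16}.\tag{15}$$

*Step 3: the return time.* Assume (14), (15), the event of Lemma 4(i), and the likely event that $|A_L|\le T^{1/4}$ throughout $W$. Suppose that $T\le\tau(t)<2T$. Put $u=t-\tau(t)$ and $u'=u+\lceil g^{-1}(M)\rceil$.

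Since $\|q\|>M$ on $(u,t]$, the clock rule gives $s\ge M$ on $[u',t]$. Since $u'-u$ is a constant,
$$V(u')\le V(q(u'),1)\le1+\|q_H(u')\|+\tfrac12\|q_L(u')\|^2=O(\Theta+\sqrt T)=o(T).$$
If $v\in[u',t]$ and $V\le T$ on $[u',v)$, then Lemma 2, (14) and (15) give
$$V(v)\le o(T)+\frac{3\epsilon T}{16}-\frac{\epsilon(v-u')}4.$$
For large $T$ the right side is below $T$. By induction, the inequality holds up to $v=t$. There its right side is negative, which is impossible.

Hence $\sup_t\mathbb P\{T\le\tau(t)<2T\}=O(T^{-\beta})$. Summing over $T,2T,4T,\dots$ gives $\sup_t\mathbb P\{\tau(t)\ge T\}=O(T^{-\beta})$.

*Step 4: the heavy queues.* If $\tau(t)\le T$, then $|q_H(t)|$ is at most $nM$ plus the number of heavy arrivals in $W$. Apply Lemma 4(i) to the first cycle meeting $W$. Apply Lemma 4(ii) to the centered sizes of the cycles, other than cycle 0, that start in $W$. It is then likely that the number of heavy arrivals in $W$ is at most $\Theta+2T\,\mathbb EX_1+T$. Thus $\sup_t\mathbb P\{|q_H(t)|>KT\}=O(T^{-\beta})$. Since $\beta<C-1$ was arbitrary, both claims follow. $\square$
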